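# Fixed Point Sets of Weakly Continuous Pseudo-Contractions on Balls and Bounded Convex Sets in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every nonempty closed convex subset of a closed convex set $C$ in a Hilbert space is the fixed point set of a nonexpansive self-mapping of $C$. We ask which subsets remain when the mapping is also weakly continuous. We prove that a weakly continuous pseudo-contractive self-mapping of a closed ball either fixes the centre or is demicompact at zero. In a separable space, the fixed point sets of such mappings are exactly the nonempty closed convex subsets of the ball that are compact or contain the centre. We also determine them for balls in nonseparable spaces. For a bounded $C$, all nonempty closed convex subsets occur if and only if $C$ is compact. As an application, if a weakly continuous strictly pseudo-contractive self-mapping of a ball moves the centre, then the unmodified Mann and extragradient methods, with the usual step sizes, converge strongly.

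*Keywords.* Pseudo-contraction; weak continuity; fixed point set; demicompactness; extragradient method.

## 1. Introduction

Throughout, $C$ denotes a nonempty closed convex set in a real Hilbert space $H$. A mapping $T:C\to C$ is called a $\kappa$-strict pseudo-contraction [1], where $0\le\kappa<1$, when

$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(x-Tx)-(y-Ty)\|^2,\quad\forall x,y\in C.\tag{1.1}$$

For $\kappa=0$ these are the nonexpansive mappings. We write $Fix(T)=\{x\in C:Tx=x\}$.

In 1957, Schaefer [2] studied the Mann iteration

$$x_{n+1}=(1-\lambda_n)x_n+\lambda_nTx_n\tag{1.2}$$

with a constant step. He proved its weak convergence for weakly continuous nonexpansive mappings of bounded sets. Opial [3] removed the weak continuity, and Marino and Xu [4] treated strict pseudo-contractions with variable steps. In 1975, Genel and Lindenstrauss [5] showed that (1.2) can fail to converge strongly. Strong convergence is known under additional hypotheses, such as demicompactness [6] or oddness [7].

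Another way to obtain strong convergence is to change the iteration. Marino et al. [8] used a non-convex combination when $C$ is a cone. In 2019, Wang et al. [9] dispensed with the cone by applying their results on equilibrium problems to $f(x,y)=\langle x-Tx,y-x\rangle$. Their scheme is

$$\begin{cases}y_n=(1-\lambda_n)x_n+\lambda_nTx_n,\\ t_n=P_C(x_n-\lambda_n(y_n-Ty_n)),\\ x_{n+1}=P_C[\alpha_n(1-\gamma_n)x_n+(1-\alpha_n)t_n],\end{cases}\tag{1.3}$$

where $P_C$ is the metric projection and $T:C\to C$ is a *weakly continuous* strict pseudo-contraction. It is designed to find the point of least norm in $Fix(T)$.

About the set $Fix(T)$ itself, [9] recalls only that it is closed and convex. This suggests a question:

*Which closed convex sets $S\subset C$ are fixed point sets of weakly continuous strict pseudo-contractions $T:C\to C$?*

In a separable space, neither hypothesis alone excludes any nonempty $S$. The projection $P_S$ is nonexpansive. If $s\in S$ and $g:C\to[0,1]$ is weakly continuous with zero set $S$, then $x\mapsto x+g(x)(s-x)$ is weakly continuous and fixes exactly $S$; compare Robbins [10]. It is well known that $P_S$ need not be weakly continuous [11], but this does not rule out other mappings. We know of no earlier result showing that the two hypotheses together restrict $S$.

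In this paper, we show that they do. On a ball or an ellipsoid, either $T$ fixes the centre or every approximate fixed point sequence has a strongly convergent subsequence (Theorem 3.1). This leads to a complete answer for the ball of any Hilbert space (Theorem 3.2). Some subset is excluded in every bounded noncompact $C$ (Theorem 3.3). As an application, Schaefer's weak convergence becomes strong convergence on an ellipsoid whose centre is not fixed (Theorem 4.1). Our main tool is a convex Lyapunov function built from iterated limits along a weakly null sequence. The use of such limits goes back to Brunel and Sucheston [12].

## 2. Preliminaries

Let $T:C\to C$ and $F=I-T$. The mapping $T$ is called

(a1) firmly nonexpansive if $\|Tx-Ty\|^2\le\langle Tx-Ty,x-y\rangle$ for all $x,y\in C$;

(a2) nonexpansive if (1.1) holds with $\kappa=0$;

(a3) a strict pseudo-contraction if (1.1) holds with some $\kappa<1$;

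(a4) a pseudo-contraction if $\langle Fx-Fy,x-y\rangle\ge0$ for all $x,y\in C$.

Inequality (1.1) can be rewritten as

$$\langle Fx-Fy,x-y\rangle\ge\frac{1-\kappa}{2}\|Fx-Fy\|^2,\tag{2.1}$$

and each of (a1)–(a3) implies the next property.

We call $T$ weakly continuous if $x_n\rightharpoonup x$ implies $Tx_n\rightharpoonup Tx$. For bounded $C$, this is equivalent to continuity in the weak topology, by the Eberlein–Šmulian theorem. The word "compact" without qualification refers to the norm topology. The closed unit ball of $H$ is denoted by $B$.

A sequence $\{x_n\}\subset C$ with $\|x_n-Tx_n\|\to0$ is an *approximate fixed point sequence*. The mapping $T$ is *demicompact at* $0$ if every bounded sequence of this kind has a strongly convergent subsequence. For bounded $C$, put

$$\mathcal F(C)=\{Fix(T):\ T:C\to C\text{ is a weakly continuous pseudo-contraction}\}.$$

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$, and write $\lim_{\mathcal U}$ for the limit along it. If $C$ is bounded, every sequence in $C$ has a weak limit in $C$ along $\mathcal U$, and weakly continuous mappings preserve these limits.

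The first lemma follows by expanding the squares.

**Lemma 2.1** *Let $x,y\in H$ and $t\in[0,1]$. Let $\{y_n\}$ be bounded and tend weakly to $0$ along $\mathcal U$. Then*

(b1) $\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2$;

(b2) $\lim_{\mathcal U}\|x+y_n\|^2=\|x\|^2+\lim_{\mathcal U}\|y_n\|^2$.

**Lemma 2.2** (Browder [13]) *Let $C$ be bounded, $T:C\to C$ be nonexpansive and $u\in C$. Then $Fix(T)$ is nonempty, closed and convex. For each $t\in(0,1)$ there is a unique $x_t\in C$ with $x_t=tu+(1-t)Tx_t$, and $x_t\to P_{Fix(T)}u$ strongly as $t\to0$.*

The usual passage to the resolvent shows that the four classes (a1)–(a4) all give the same family $\mathcal F(C)$.

**Lemma 2.3** *Let $C$ be bounded and $T:C\to C$ be a weakly continuous pseudo-contraction. There is a weakly continuous firmly nonexpansive $J:C\to C$ such that $Fix(J)=Fix(T)$ and $\|x-Jx\|\le\|x-Tx\|$ for all $x\in C$.*

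*Proof.* For $x\in C$, the Schauder–Tychonoff theorem gives $y\in C$ with $y=\frac12(x+Ty)$, that is, $y+Fy=x$. If also $y'+Fy'=x'$, then (a4) gives $\|y-y'\|^2\le\langle x-x',y-y'\rangle$. Thus $Jx=y$ defines a firmly nonexpansive mapping, and $Fix(J)=Fix(T)$. Its graph is weakly closed in the weakly compact set $C\times C$, so $J$ is weakly continuous. Finally,

$$\|x-y\|^2=\langle Fy,x-y\rangle\le\langle Fx,x-y\rangle\le\|Fx\|\,\|x-y\|.\qquad\square$$

## 3. Main results

In this section $C$ is bounded. We first show that an approximate fixed point sequence can be moved from one fixed point to another.

**Lemma 3.1** *Let $T:C\to C$ be weakly continuous and nonexpansive. Let $x_n=p+w_n$ be an approximate fixed point sequence with $w_n\rightharpoonup0$. Then $p\in Fix(T)$. Moreover, if $z\in Fix(T)$, $\tau\in[0,1]$ and $\{z_n\}\subset C$ satisfy $\|z_n-z-\tau w_n\|\to0$, then $\{z_n\}$ is an approximate fixed point sequence.*

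*Proof.* Since $Fx_n\rightharpoonup Fp$, we have $Fp=0$. Put $y_n=(1-\tau)p+\tau x_n$. Then

$$\|Ty_n-p\|\le\tau\|w_n\|,\qquad\|Ty_n-x_n\|\le(1-\tau)\|w_n\|+o(1).$$

By Lemma 2.1 (b1),

$$\|Fy_n\|^2=(1-\tau)\|Ty_n-p\|^2+\tau\|Ty_n-x_n\|^2-\tau(1-\tau)\|w_n\|^2\le o(1).$$

Now $z_n-y_n\to z-p$ strongly, while $Fz_n-Fy_n\rightharpoonup Fz=0$. Hence (2.1) gives

$$\tfrac12\|Fz_n-Fy_n\|^2\le\langle Fz_n-Fy_n,z_n-y_n\rangle\to0.$$

Therefore $Fz_n\to0$. □

For a weakly null sequence $v=\{v_n\}$ in $H$, define functions on $H$ by

$$d_0^v(x)=\operatorname{dist}(x,C),\qquad d_k^v(x)=\lim_{\mathcal U}d_{k-1}^v(x+v_n)\quad(k\ge1).$$

Each $d_k^v$ is nonnegative, convex and $1$-Lipschitz. Thus

$$M_k(v)=\{x\in H:d_k^v(x)=0\}$$

is closed and convex. Informally, it consists of the points to which $k$ widely separated terms of $v$ can be added without leaving $C$.

The next lemma is the main step. Its hypothesis at $z$ involves only one term of $v$ at a time, whereas $k$ is arbitrary.

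**Lemma 3.2** *Let $T:C\to C$ be weakly continuous and nonexpansive, $u\in M_k(v)$ and $z=P_{Fix(T)}u$. Suppose that there is an approximate fixed point sequence $\{z_n\}$ with $\|z_n-z-2v_n\|\to0$. Then $z\in M_k(v)$.*

*Proof.* Write $d_j=d_j^v$. For $x\in C$, let $\mathcal A(x)$ be the set of sequences in $C$ that tend weakly to $x$ along $\mathcal U$. Define functions on $C$ by $\Psi_0=0$ and

$$\Psi_j(x)=\inf_{\{x_n\}\in\mathcal A(x)}\ \lim_{\mathcal U}\Big[\|x_n-x-v_n\|^2+\frac12\Psi_{j-1}(x_n)\Big].$$

Constant sequences show that $0\le\Psi_j\le2\sup_n\|v_n\|^2$. Convex combinations of sequences show, by induction, that $\Psi_j$ is convex.

**Step 1.** We compare $\Psi_j$ with $d_j$. First,

$$d_j(x)^2\le(2^j-1)\Psi_j(x),\quad\forall x\in C.\tag{3.1}$$

This is clear for $j=0$. Assume it for $j-1$ and let $\{x_n\}\in\mathcal A(x)$. By the Cauchy–Schwarz inequality,

$$\begin{aligned}d_{j-1}(x+v_n)^2&\le\big(\|x_n-x-v_n\|+d_{j-1}(x_n)\big)^2\\&\le(2^j-1)\Big[\|x_n-x-v_n\|^2+\frac12\Psi_{j-1}(x_n)\Big].\end{aligned}$$

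Taking the limit and the infimum gives (3.1).

Next, for each $x\in H$ there is $x'\in C$ such that

$$\|x'-x\|^2+\Psi_j(x')\le d_j(x)^2.\tag{3.2}$$

For $j=0$, take $x'=P_Cx$. Assuming the assertion for $j-1$, choose $x_n'\in C$ with

$$\|x_n'-x-v_n\|^2+\Psi_{j-1}(x_n')\le d_{j-1}(x+v_n)^2,$$

and let $x'$ be the weak limit of $\{x_n'\}$ along $\mathcal U$. By Lemma 2.1 (b2), the limit of the left-hand side is

$$\|x'-x\|^2+\lim_{\mathcal U}\big[\|x_n'-x'-v_n\|^2+\Psi_{j-1}(x_n')\big]\ge\|x'-x\|^2+\Psi_j(x').$$

This proves (3.2). Since $d_k(u)=0$, it follows that $u\in C$ and $\Psi_k(u)=0$.

**Step 2.** Put $\Phi_j(x)=\Psi_j(x)+\|x-z\|^2$. We claim that

$$\Phi_j(Tx)\le\Phi_j(x),\quad\forall x\in C.\tag{3.3}$$

For $j=0$, this holds because $Tz=z$. Assume it for $j-1$, and put $\nu=\lim_{\mathcal U}\|v_n\|^2$. For $\{x_n\}\in\mathcal A(x)$, Lemma 2.1 gives

$$\begin{aligned}\frac12\lim_{\mathcal U}\big[\|x_n-z_n\|^2+\|x_n-z\|^2\big]&=\lim_{\mathcal U}\|x_n-z-v_n\|^2+\nu\\&=\|x-z\|^2+\lim_{\mathcal U}\|x_n-x-v_n\|^2+\nu.\end{aligned}$$

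Consequently, for every $x\in C$,

$$\Phi_j(x)+\nu=\frac12\inf_{\{x_n\}\in\mathcal A(x)}\ \lim_{\mathcal U}\big[\|x_n-z_n\|^2+\Phi_{j-1}(x_n)\big].\tag{3.4}$$

If $\{x_n\}\in\mathcal A(x)$, then $\{Tx_n\}\in\mathcal A(Tx)$ by weak continuity. Moreover,

$$\|Tx_n-z_n\|\le\|x_n-z_n\|+o(1),\qquad\Phi_{j-1}(Tx_n)\le\Phi_{j-1}(x_n).$$

Applying (3.4) at $Tx$ and at $x$, we obtain (3.3).

**Step 3.** Let $x_t=tu+(1-t)Tx_t$. By convexity and Step 1, $\Psi_k(x_t)\le(1-t)\Psi_k(Tx_t)$. Together with (3.3), this gives

$$\begin{aligned}t\Psi_k(x_t)&\le(1-t)\big(\|x_t-z\|^2-\|Tx_t-z\|^2\big)\\&\le2(1-t)\langle x_t-z,x_t-Tx_t\rangle=2t\langle x_t-z,u-x_t\rangle.\end{aligned}$$

By Lemma 2.2, $x_t\to z$ as $t\to0$, so $\Psi_k(x_t)\to0$. Now (3.1) and the continuity of $d_k$ give $d_k(z)=0$. □

By an *ellipsoid with centre* $c$ we mean a set $\{x:\langle A(x-c),x-c\rangle\le1\}$, where $A$ is a bounded self-adjoint operator with $A\ge aI$ for some $a>0$. Closed balls of positive radius are ellipsoids.

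**Theorem 3.1** *Let $C$ be an ellipsoid with centre $c$ and $T:C\to C$ be a weakly continuous pseudo-contraction. If $Tc\ne c$, then $T$ is demicompact at $0$. In particular, $Fix(T)$ is then compact.*

*Proof.* By translation and Lemma 2.3, we may assume that $c=0$ and $T$ is nonexpansive. Put $S=Fix(T)$ and $|x|=\langle Ax,x\rangle^{1/2}$. This is an equivalent Hilbert norm, so Lemma 2.1 applies to it.

Suppose that $T$ is not demicompact at $0$. After passing to a subsequence, there is an approximate fixed point sequence $p+w_n$ with $w_n\rightharpoonup0$ and $|w_n|\to\sigma>0$. Then $p\in S$ and $|p|^2+\sigma^2\le1$.

Let $z$ minimize $|\cdot|$ on $S$. Then $z\ne0$, $|z|^2+\sigma^2\le1$, and $\langle Az,y-z\rangle\ge0$ for all $y\in S$. For small $s>0$, the point $u=z-sAz$ therefore satisfies

$$P_Su=z,\qquad|u|<|z|.\tag{3.5}$$

Choose $k$ so large that

$$\tau=\frac2\sigma\sqrt{\frac{1-|u|^2}{k}}\le1,$$

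and put $v_n=\frac\tau2w_n$. For every $x\in H$, the iterated limit of $|x+v_{n_1}+\dots+v_{n_k}|^2$ equals $|x|^2+1-|u|^2$. Also, $\operatorname{dist}(y,C)$ lies between two fixed positive multiples of $\max\{|y|-1,0\}$. Hence

$$M_k(v)=\{x:|x|\le|u|\}.$$

Since $|z+\tau w_n|^2\to|z|^2+\tau^2\sigma^2\le1$, the points $z_n=P_C(z+\tau w_n)$ satisfy $\|z_n-z-2v_n\|\to0$. By Lemma 3.1, they form an approximate fixed point sequence. Lemma 3.2 now gives $z\in M_k(v)$, which contradicts (3.5). □

In a nonseparable space, there is a restriction even when the centre is fixed.

**Lemma 3.3** *Let $T:B\to B$ be weakly continuous and nonexpansive with $T0=0$, and let $S=Fix(T)$. Then $H$ is an orthogonal sum of separable closed subspaces $H_i$ such that*

$$S=\{x\in B:P_{H_i}x\in S\ \text{ for all } i\}.\tag{3.6}$$

*Proof.* Assume $H\ne\{0\}$. Say that a closed subspace $E$ *splits* $S$ if, for every $x\in B$,

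$$x\in S\iff P_Ex\in S\ \text{ and }\ x-P_Ex\in S.$$

**Step 1.** We find a nonzero separable subspace that splits $S$. For $y\in H$, the function $x\mapsto\langle Tx,y\rangle$ is weakly continuous on $B$. By the Stone–Weierstrass theorem, it is a uniform limit of polynomials in linear functionals. Hence there is a countable set $A_y\subset H$ such that $\langle Tx,y\rangle=\langle TP_Ex,y\rangle$ for all $x\in B$ and all closed subspaces $E\supset A_y$.

Choose nonzero separable closed subspaces $E_1\subset E_2\subset\cdots$ so that $E_{m+1}$ contains $T(B\cap E_m)$, and also contains $A_y$ for all $y$ in a countable dense subset of $E_m$. Let $E$ be the closure of their union. Then $T(B\cap E)\subset E$ and $P_ET=P_ETP_E$. Thus $P_EF=FP_E$ on $B$.

For $x\in B$, put $a=P_Ex$ and $b=x-a$. Then $P_EFx=Fa$ and $P_EFb=F0=0$. By (2.1),

$$\tfrac12\|Fx-Fb\|^2\le\langle Fx-Fb,a\rangle=\langle Fa,a\rangle.$$

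If $Fx=0$, then $Fa=0$ and hence $Fb=0$. If $Fa=Fb=0$, then $Fx=0$. So $E$ splits $S$.

**Step 2.** By Zorn's lemma, take a maximal family $\{H_i\}$ of mutually orthogonal nonzero separable closed subspaces that split $S$. Let $G$ be their closed span. For $x\in B$,

$$x\in S\iff P_{H_i}x\in S\text{ for all }i,\ \text{ and }\ x-P_Gx\in S.\tag{3.7}$$

For a finite family, this follows by induction. In general, let $K$ run through the finite sets of indices. If $x\in S$, then $x-\sum_{i\in K}P_{H_i}x\in S$. If the right-hand side holds, then $x-P_Gx+\sum_{i\in K}P_{H_i}x\in S$. Since $S$ is closed, passing to the limit proves (3.7).

Suppose that $G\ne H$. The mapping $T'=P_{G^\perp}T$ is a weakly continuous nonexpansive self-mapping of $B\cap G^\perp$ that fixes $0$. Since $\|Tx\|\le\|x\|$, the equality $T'x=x$ forces $Tx=x$. Thus $Fix(T')=S\cap G^\perp$. By Step 1, some nonzero separable $E\subset G^\perp$ splits this set within $G^\perp$. Applying (3.7) to $x$ and to $x-P_Ex$, we see that $E$ splits $S$. This contradicts maximality. Hence $G=H$, and (3.7) becomes (3.6). □

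We can now answer the question for the ball.

**Theorem 3.2** *A set $S\subset B$ belongs to $\mathcal F(B)$ if and only if it is nonempty, closed and convex and satisfies at least one of the following:*

(i) *$S$ is compact;*

(ii) *$0\in S$, and (3.6) holds for some orthogonal decomposition of $H$ into separable closed subspaces.*

*If $H$ is separable, condition* (ii) *just says that $0\in S$.*

*Proof.* Necessity follows from Lemmas 2.2 and 2.3, Theorem 3.1 and Lemma 3.3.

Suppose that (i) holds. If $x_n\rightharpoonup x$, then

$$\|P_Sx_n-P_Sx\|^2\le\langle x_n-x,P_Sx_n-P_Sx\rangle\to0,$$

because a weakly null sequence tends to zero uniformly on compact sets. So we may take $T=P_S$.

Suppose that (ii) holds. By separability, $S\cap H_i$ is the intersection of a sequence of closed half-spaces $L_{ij}$ of $H_i$. Define $T_i:H_i\to H_i$ by

$$T_i=\sum_{j=1}^\infty2^{-j}P_{L_{ij}}.\tag{3.8}$$

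The projection onto a half-space has the form $x\mapsto x-\max\{\langle x,a\rangle-\beta,0\}a$, so it is weakly continuous. Since $0\in L_{ij}$, the series converges uniformly on bounded sets. Thus $T_i$ is weakly continuous and nonexpansive, and it fixes each point of $S\cap H_i$. It has no other fixed points, because

$$\langle x-T_ix,x\rangle\ge\sum_j2^{-j}\operatorname{dist}(x,L_{ij})^2.$$

Put $Tx=\sum_iT_iP_{H_i}x$. This mapping is nonexpansive and fixes $0$, so it maps $B$ into $B$. It is weakly continuous on $B$, since it is bounded and its components are weakly continuous. By (3.6), its fixed point set in $B$ is $S$. □

**Remark 3.1** In $\ell^2$, the set $\{x\in B:x_1\ge s\}$, where $|s|<1$, belongs to $\mathcal F(B)$ exactly when $s\le0$. The ball $\frac12B$ belongs to $\mathcal F(B)$ exactly when $H$ is separable. Indeed, if $a,b$ are unit vectors in different summands, then (3.6) would put $\frac12(a+b)$ in $\frac12B$.

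The next theorem shows that the obstruction does not depend on roundness or on interior points.

**Theorem 3.3** *Let $C$ be bounded. Every nonempty closed convex subset of $C$ belongs to $\mathcal F(C)$ if and only if $C$ is compact.*

*Proof.* If $C$ is compact, use the metric projections.

Conversely, suppose that $C$ is not compact and that all these subsets belong to $\mathcal F(C)$. After a translation, we may assume that $0\in C$ and that $C$ contains a weakly null sequence $w=\{w_n\}$ with $\|w_n\|\to\sigma>0$. We claim that, for $k\ge1$ and $0<\rho\le\frac1{16}$,

$$M_k(\rho w)\ne\emptyset\quad\Longrightarrow\quad\tfrac34C\subset M_k(\rho w).\tag{3.9}$$

Let $u\in M_k(\rho w)$ and $x\in C$. For $N\in\mathbb N$, put

$$D_N=\overline{\operatorname{conv}}\{w_n:n\ge N\},\qquad S_N=\tfrac34x+\tfrac18D_N\subset C.$$

By assumption and Lemma 2.3, $S_N$ is the fixed point set of a weakly continuous nonexpansive self-mapping of $C$. This mapping fixes $\frac34x+\frac18w_n$ for all $n\ge N$.

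Write $q_N=P_{S_N}u=\frac34x+\frac18a_N$ with $a_N\in D_N$. Since $0\in C$ and $\frac34+\frac18+2\rho\le1$, the points $q_N+2\rho w_n$ lie in $C$. By Lemma 3.1 with $\tau=16\rho$, they form an approximate fixed point sequence. Hence $q_N\in M_k(\rho w)$ by Lemma 3.2.

For each $y\in H$ we have $|\langle a_N,y\rangle|\le\sup_{n\ge N}|\langle w_n,y\rangle|\to0$. Thus $q_N\rightharpoonup\frac34x$. Since $M_k(\rho w)$ is closed and convex, it contains $\frac34x$. This proves (3.9).

We now double $k$. Let $u\in M_k(\rho w)$ and $\rho'=\frac34\rho$. Since $\frac34C\subset C$, we have $\frac34u\in M_k(\rho'w)$. By (3.9), the $1$-Lipschitz function $d_k^{\rho'w}$ vanishes on $\frac34C$. Therefore

$$d_k^{\rho'w}\big(\tfrac34y\big)\le\tfrac34\operatorname{dist}(y,C),\quad\forall y\in H.$$

Substituting $y=u+\rho(w_{n_1}+\dots+w_{n_k})$ and taking the iterated limit along $\mathcal U$, we get

$$d_{2k}^{\rho'w}\big(\tfrac34u\big)\le\tfrac34d_k^{\rho w}(u)=0.$$

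So $M_{2k}(\rho'w)\ne\emptyset$. Starting from $0\in M_1(\frac1{16}w)$, we conclude that $M_{k_i}(\rho_iw)\ne\emptyset$ for all $i\ge0$, where $k_i=2^i$ and $\rho_i=\frac1{16}(\frac34)^i$.

Choose $R$ with $C\subset RB$. Lemma 2.1 (b2) gives $d_k^{\rho w}\ge\rho\sigma\sqrt k-R$ on $H$. It follows that

$$R^2\ge k_i\rho_i^2\sigma^2=\frac{\sigma^2}{256}\Big(\frac98\Big)^i,\quad\forall i\ge0,$$

which is impossible. □

**Remark 3.2** Boundedness is needed in Theorem 3.3. If $H$ is separable, then a translation and (3.8) realize every nonempty closed convex set as the fixed point set of a weakly continuous nonexpansive mapping of $H$.

## 4. Applications

Demicompactness is a classical route to strong convergence [1, 6]. Theorem 3.1 allows it to be verified by a single evaluation of $T$.

**Theorem 4.1** *Let $C$ be an ellipsoid with centre $c$ and $T:C\to C$ be a weakly continuous $\kappa$-strict pseudo-contraction with $Tc\ne c$. Let $x_1\in C$, and generate $\{x_n\}$ in one of the following ways:*

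(i) *by (1.2), where $\lambda_n\in[0,1-\kappa]$ and $\sum_n\lambda_n(1-\kappa-\lambda_n)=\infty$;*

(ii) *by the extragradient method*

$$\begin{cases}y_n=(1-\lambda_n)x_n+\lambda_nTx_n,\\ x_{n+1}=P_C(x_n-\lambda_n(y_n-Ty_n)),\end{cases}$$

*where $0<\inf_n\lambda_n\le\sup_n\lambda_n<\frac{1-\kappa}2$.*

*Then $\{x_n\}$ converges strongly to a fixed point of $T$.*

*Proof.* Let $z\in Fix(T)$. In case (i), (2.1) gives

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\lambda_n(1-\kappa-\lambda_n)\|Fx_n\|^2.$$

In case (ii), we use Korpelevich's estimate [14]. By (2.1), $F$ is Lipschitz with constant $L=\frac2{1-\kappa}$. Since $\langle Fy_n,z-y_n\rangle\le0$ and $x_n-y_n=\lambda_nFx_n$,

$$\begin{aligned}\|x_{n+1}-z\|^2&\le\|x_n-z\|^2-\|x_n-x_{n+1}\|^2+2\lambda_n\langle Fy_n,y_n-x_{n+1}\rangle\\&=\|x_n-z\|^2-\|x_n-y_n\|^2-\|y_n-x_{n+1}\|^2+2\lambda_n\langle Fy_n-Fx_n,y_n-x_{n+1}\rangle\\&\le\|x_n-z\|^2-\lambda_n^2(1-\lambda_n^2L^2)\|Fx_n\|^2.\end{aligned}$$

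In both cases, $\{\|x_n-z\|\}$ is nonincreasing and $\liminf_n\|Fx_n\|=0$. By Theorem 3.1, a subsequence converges strongly to a fixed point. Taking this point as $z$ shows that the whole sequence converges to it. □

**Remark 4.1** Let $C$ be a ball centred at the origin. If $T0=0$, the fixed point of least norm is $0$ and no iteration is needed. If $T0\ne0$, then (1.3) converges strongly even with $\alpha_n=0$, for steps as in (ii). In that case the non-convex combination is needed only to select the limit.

We next compare $\mathcal F(C)$ with the solution sets

$$EP(f,C)=\{x\in C:f(x,y)\ge0\ \text{ for all }y\in C\}.$$

The assumptions of [9] on $f:C\times C\to\mathbb R$ are:

(A1) $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$;

(A2) $f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2$ for some constants $c_1,c_2>0$;

(A3) each $f(x,\cdot)$ is convex and subdifferentiable;

(A4) $f$ is jointly weakly continuous.

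They imply that $EP(f,C)$ is closed and convex [9, Section 2]. For these sets the corresponding question has an elementary answer.

**Proposition 4.1** *Let $C$ be bounded. A nonempty set $S$ equals $EP(f,C)$ for some $f$ satisfying* (A1)–(A4) *if and only if $S$ is the intersection of $C$ with countably many closed half-spaces.*

*Proof.* If $S=C\cap\bigcap_jL_j$, put $\varphi=\sum_j2^{-j}\operatorname{dist}(\cdot,L_j)$. This function is convex, Lipschitz and weakly continuous on $C$. Hence $f(x,y)=\varphi(y)-\varphi(x)$ satisfies (A1)–(A4), and $EP(f,C)=S$.

Conversely, let $S=EP(f,C)$. By (A4) and weak compactness, $g(x)=-\min_{y\in C}f(x,y)$ is weakly continuous. It is nonnegative and has zero set $S$. Each weakly compact set $\{g\ge1/m\}$ is covered by finitely many open half-spaces that miss $S$. The complements of these half-spaces form the required family. □

**Remark 4.2** In $\ell^2$, the cap $\{x\in B:x_1\ge\frac12\}$ is such a solution set but does not belong to $\mathcal F(B)$. In a nonseparable space, $\{0\}$ belongs to $\mathcal F(B)$ but is not such a solution set. In particular, contrary to a statement in [9, Section 4], weak continuity of $T$ does not imply (A4) for $\langle x-Tx,y-x\rangle$. Indeed, $T=0$ is a counterexample in every infinite-dimensional space. We have not used that implication.

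## 5. Examples

The first example shows that a mapping covered by Theorem 3.1 need not be compact or condensing.

**Example 5.1** Let $H=\mathbb R\oplus\ell^2$ and $\phi(t)=\min\{\frac14,\max\{0,\frac12-t\}\}$. On $B$, define

$$T(t,y)=\big(\sin\tfrac14,\ y\cos\phi(t)\big).$$

For $t\le\frac14$ we have $\|T(t,y)\|^2\le\sin^2\frac14+\cos^2\frac14=1$. For $t\ge\frac14$ we have $\|T(t,y)\|^2\le t^2+\|y\|^2\le1$. So $T$ maps $B$ into $B$. It is weakly continuous, and $T0\ne0$.

Along a segment in $B$ with velocity $(s,h)$, the derivative of $T$ exists almost everywhere and has norm at most

$$|s|\sin\phi+\|h\|\cos\phi\le\|(s,h)\|.$$

Thus $T$ is nonexpansive. However, it acts as a translation on the infinite-dimensional disc $B\cap\{t=\frac12\}$.

The second example shows that the hypothesis $Tc\ne c$ cannot be removed from Theorem 4.1. The chain of quarter circles is borrowed from the constructions in [5, 15].

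**Example 5.2** Let $\{e_m\}$ be the standard basis of $\ell^2$. For $m=1,2,\dots$, traverse the quarter circle from $e_m$ to $e_{m+1}$ in $2^m$ equal steps. This produces unit vectors $a_0=e_1,a_1,a_2,\dots$ with $a_j\rightharpoonup0$. The angles $\eta_j$ between $a_{j-1}$ and $a_j$ satisfy $\eta_j\le\pi/4$ and $\sum_j\eta_j^2<\infty$. Hence

$$r_j=\prod_{i=1}^j\cos\eta_i$$

decreases to some $r>0$. Put $p_j=r_ja_j$.

Let $b_j$ be the forward unit tangent at $a_j$ to the arc from $a_{j-1}$ to $a_j$, and let $L_j=\{x:\langle x,b_j\rangle\ge0\}$. Then $P_{L_j}$ maps the segment $[p_{j-1},p_j]$ to $p_j$. Each $b_j$ has the form $-e_m\sin\phi+e_{m+1}\cos\phi$ with $0<\phi\le\pi/2$, so $p_i\in L_j$ for all $i\ge j$.

With $\omega_j=2^{-j^2}$, define

$$U=I-\sum_{j=1}^\infty\omega_j(I-P_{L_j}),\qquad T=2U-I.$$

The mapping $T$ is a convex combination of $I$ and the nonexpansive mappings $2P_{L_j}-I$. It is therefore a weakly continuous nonexpansive self-mapping of $B$ with $T0=0$. Iteration (1.2) with $\lambda_n=\frac12$ is $x_{n+1}=Ux_n$.

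Fix $j$ and put $y_n=p_j+(1-\omega_j)^n(p_{j-1}-p_j)$ for $n\ge0$. These points lie in $L_i$ for all $i<j$. Thus

$$\|Uy_n-y_{n+1}\|\le\sum_{i>j}\omega_i\le2\omega_{j+1}.$$

For $n_j=j/\omega_j$, nonexpansiveness of $U$ gives

$$\|U^{n_j}p_{j-1}-p_j\|\le(1-\omega_j)^{n_j}+2n_j\omega_{j+1}\le e^{-j}+j4^{-j}.$$

Choose $J$ with $\sum_{j>J}(e^{-j}+j4^{-j})\le r/3$, and start at $x_1=p_J$. Then a subsequence satisfies $\|x_{N_j}-p_j\|\le r/3$ for all $j>J$. A strong limit $x$ would satisfy $\|x\|\ge2r/3$, since $\|p_j\|\ge r$. It would also satisfy $\|x\|\le r/3$, since $p_j\rightharpoonup0$. Hence $\{x_n\}$ does not converge strongly.

The last example shows that weak continuity cannot be removed either.

**Example 5.3** Let $T$ be as in Example 5.2 and $\|a\|=\frac12$. The mapping

$$\widetilde Tx=a+\tfrac14TP_B\big(4(x-a)\big)$$

is nonexpansive and maps $B$ into $a+\frac14B\subset B$. In particular, $\widetilde T0\ne0$. On $a+\frac14B$ it is a rescaled copy of $T$. Thus its Mann iterates with $\lambda_n=\frac12$, started at $a+\frac14p_J$, do not converge strongly.

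## 6. Conclusion

We have determined the fixed point sets of weakly continuous pseudo-contractive self-mappings of a ball in any real Hilbert space. We have also shown that every bounded noncompact closed convex domain has a nonempty closed convex subset that is not such a fixed point set. On an ellipsoid, a weakly continuous strict pseudo-contraction that moves the centre is demicompact at zero, so the unmodified methods of Theorem 4.1 converge strongly. A full description of $\mathcal F(C)$ for other noncompact domains is left open.
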